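# Strong Causality Alone Suffices for Low-Order Recovery of Granger Causality Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinnear and Mazumdar proved that the Granger causality graph of a stationary process can be recovered from pairwise tests under three hypotheses: the graph is strongly causal (at most one directed path leads from any node to any other), it is acyclic, and the filters satisfy a no-cancellation assumption. We remove the last two. Every strongly causal graph, with arbitrary feedback and arbitrary cancellations, is recovered in polynomial time from binary causality tests that condition on at most one further series. This is optimal, since no pairwise test with countably many outcomes can always tell a chain from a fork. We also give two purely pairwise results. The values of the Pierce–Haugh causality statistic determine every acyclic strongly causal graph, with no assumption on cancellations, although the values of the usual Granger statistic do not. Binary pairwise tests of lags and of instantaneous causality determine strongly causal graphs with feedback for almost every finite-order autoregression.

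***Keywords—*** causality graph, Granger causality, feedback, faithfulness, multitree, vector autoregression

## 1 Introduction and Review

This paper asks how many series must be examined at once in order to learn the Granger causality graph [3] of an $n$-dimensional stationary process. An edge of the graph is defined through a regression on all $n$ components. Small regressions are much easier to fit, but omitted series can both create false relations and hide true ones.

Kinnear and Mazumdar [1, Theorem 2] (see also the journal version [2]) showed that topology can overcome this difficulty. They recover a strongly causal acyclic graph from pairwise tests, provided that certain filters built from the common ancestors of two nodes are constant or two-sided [1, Assumption 1]. That assumption prevents confounding from imitating a one-way relation. It fails as soon as one white source reaches two nodes through different pure delays. Acyclicity, in turn, excludes all feedback between nodes.

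An older approach fits a spanning tree to pairwise dependence measures [4, 5]. For time series, Materassi and Innocenti [6] use the integrated coherence in this way, and [7] extends the method to polytrees. It requires the undirected skeleton to be a tree, whereas a strongly causal graph can have $\lfloor n^2/4\rfloor$ edges. In the static setting, acyclic strongly causal graphs are the "simple" networks that Geiger, Paz and Pearl [8] learn under a faithfulness-type condition.

A second approach uses larger regressions. Bidirected trees [9] and triangle-free networks [10] have been reconstructed starting from Wiener filters on all $n$ series. Statistics of $K+1$ series suffice when in-degrees are at most $K$ [11], but strong causality does not bound the in-degree. Mogensen studies what small conditioning sets reveal at the level of graphical separation [12], and shows that conditioning on all other series avoids faithfulness [13]. We know of no earlier result that recovers all strongly causal graphs from tests of bounded order without a faithfulness or no-cancellation assumption.

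Our contributions are as follows. In each row the graph is strongly causal.

| Result | Information used | Cycles allowed | Cancellation assumption |
|---|---|---|---|
| [1, Theorem 2] | binary tests on pairs | no | required |
| Theorem 1 | one number per ordered pair | no | **none** |
| Theorem 2 | binary lag and instantaneous tests on pairs | **yes** | required; holds almost everywhere |
| Theorem 3 | binary tests on pairs and triples | **yes** | **none** |

Proposition 2 shows that binary tests on pairs cannot replace the information used in Theorems 1 and 3.

Several ingredients come from earlier work. The statistic in Theorem 1 is due to Pierce and Haugh [14], and our variance shares are frequency averages of Akaike's power contributions [15]. The link between confounding and instantaneous causality belongs to Eichler's theory of path diagrams [16], and our Lemma 2 is a variant of his Markov properties. Adding delays along paths is used to flag indirect links in [17]. Like [1], our algorithms work downwards from the sources of the graph.

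Section 2 states the results and Section 3 concludes. Proofs are collected in the appendices.

## 2 Low-Order Granger Causality and Graph Topology

### 2.1 Formal Setting

A filter $F(z)=\sum_{\tau\ge0}F(\tau)z^{-\tau}$ is *bounded* if it is bounded and analytic on $|z|>1$, and *strictly causal* if $F(0)=0$. Its *delay* $\tau_0(F)$ is the index of its first nonzero coefficient, with $\tau_0(0)=\infty$. Delays of scalar filters add under multiplication.

**Definition 1 (Basic Setup).** As in [1], $x(t)$ is a zero-mean wide-sense stationary process with
$$x(t)=B(z)x(t)+v(t)=A(z)v(t),\qquad A=(I-B)^{-1}.$$
Both filters are bounded, $B$ is strictly causal, and $v$ is white with covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)\succ0$.

For $O\subseteq[n]$, let $\mathcal H^O_t$ be the closed span of $\{x_k(s):k\in O,\ s\le t\}$, and let $\mathcal H^O$ be the closed span over all times. Define $\mathcal V^O_t$ and $\mathcal V^O$ in the same way from $v$.

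The spectral density of $x$ lies between two positive multiples of $I$. We use two standard consequences [18]:

- The variables $x_k(t)$ form a Riesz basis of their closed span, so regression coefficients are unique.
- Every subprocess $x_O$ has a representation as in Definition 1, except that its innovation covariance need not be diagonal.

We also use the fact that a nonzero bounded scalar filter is nonzero almost everywhere on the unit circle.

### 2.2 Granger Causality in Subprocesses

For $i\in O$, let $\varepsilon^O_i(t)$ be the residual of $x_i(t)$ after projection onto $\mathcal H^O_{t-1}$.

**Definition 2 (Causality).** For distinct $i,k\in O$, we say that $k$ *causes $i$ in $O$* if $x_k$ has a nonzero filter in the expansion of $\varepsilon^O_i$. Equivalently, $\varepsilon_i^{O\setminus\{k\}}(t)\not\perp\mathcal H^k_{t-1}$. The two nodes are *instantaneously related in $O$* if $\mathbb E\,\varepsilon^O_i(t)\varepsilon^O_k(t)\ne0$.

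We write $k\leadsto i$ for causality in $\{i,k\}$, and $k\leadsto i\mid j$ for causality in $\{i,j,k\}$. In particular, $k\leadsto i\mid i$ means $k\leadsto i$. The bivariate residual is written
$$\varepsilon_{i|j}=\varepsilon_i^{\{i,j\}}=\alpha_{ij}(z)x_i-\beta_{ij}(z)x_j,\qquad \alpha_{ij}(0)=1,\quad\beta_{ij}(0)=0,\tag{1}$$
where the last two conditions concern the lag-zero coefficients. Put $d_{ij}=\tau_0(\beta_{ij})$, so that $j\leadsto i$ if and only if $d_{ij}<\infty$.

### 2.3 Strongly Causal Graphs

The *causality graph* $\mathcal G$ has an edge $j\to i$ when $j\neq i$ and $B_{ij}\ne0$. The diagonal filters $B_{ii}$ are unrestricted. Walks and paths are directed, and paths do not repeat nodes. The delay of a walk is the sum of the delays of its edge filters.

Let $\mathcal A[i]$ consist of $i$ and its ancestors. A set $N$ is *ancestral* if it contains the ancestors of its members. In that case $\mathcal H^N_t=\mathcal V^N_t$. A *component* is a strongly connected component. An edge between different components is *crossing*, and a *source component* is one that no crossing edge enters.

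**Definition 3 (Strongly Causal [1]).** The graph $\mathcal G$ is *strongly causal* if there is at most one path from any node to any other.

Besides the acyclic examples of [1], this class contains directed cycles, trees with feedback along every edge, and many graphs assembled from these.

**Definition 4 (Confounding [1]).** Let $U(j|i)$ be the set of nodes outside $\{i,j\}$ that have a path to $j$ avoiding $i$. The pair $i,j$ is *confounded* if $U(j|i)\cap U(i|j)\ne\emptyset$.

**Proposition 1 (Unconfounded Pairs).** *Let $\mathcal G$ be strongly causal. The endpoints of every edge are unconfounded. For every unconfounded pair $i,j$:*

*(a) $i$ and $j$ are not instantaneously related in $\{i,j\}$;*

*(b) $k\not\leadsto i\mid j$ for every $k\in U(j|i)$;*

*(c) $d_{ij}$ is the delay of the path from $j$ to $i$, or $\infty$ if there is none.*

### 2.4 Limits of Pairwise Tests

One might hope to remove the no-cancellation assumption by choosing better pairwise null hypotheses. This is impossible.

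**Proposition 2 (Discrete Pairwise Tests Fail).** *For $1\le i<j\le3$, let $\phi_{ij}$ be any function of the law of $(x_i,x_j)$ with countably many values. There are two Gaussian $\mathsf{VAR}(2)$ processes, with graphs $1\to2\to3$ and $2\leftarrow1\to3$, on which all three functions agree.*

The next candidate is the numerical value of the Granger statistic, which the finite-sample heuristic of [1] uses to rank edges. It also fails.

**Example 1.** Let $x_1,x_2$ be independent unit white noises, let $y=x_1+x_2$, and let $x_3(t)=y(t-1)+v_3(t)$. Complete the system in one of two ways:
$$\text{(I)}\ \ x_4(t)=y(t-2)+y(t-3)+v_4(t),\qquad\text{(II)}\ \ x_4(t)=b\,x_3(t-1)+v_4(t).$$
The two graphs are different, acyclic and strongly causal. For suitable $b$ and noise variances, every subprocess with one or two components has the same innovation covariance in (I) as in (II). Hence all pairwise Granger–Geweke measures [19] agree. The calculation is in Appendix B.2.

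### 2.5 Recovering $\mathcal G$ via Pairwise Statistics

Another classical statistic has the same null hypothesis as the Granger statistic, and its values do suffice.

**Definition 5 (Pierce–Haugh Statistic [14]).** Let $e_i$ be the univariate innovation $\varepsilon_i^{\{i\}}$, scaled to unit variance. For $i\ne j$, put
$$h_{ij}=\sum_{\tau\ge1}\big(\mathbb E\,e_i(t)e_j(t-\tau)\big)^2 .$$

This is the squared norm of the projection of $e_i(t)$ onto $\mathcal H^j_{t-1}$, so $h_{ij}>0$ exactly when $j\leadsto i$. To analyse it, let $s_{ik}$ be the squared norm of the projection of $e_i(t)$ onto $\mathcal V^k$.

**Proposition 3 (Variance Shares).** *Let $\mathcal G$ be strongly causal and acyclic. Then $s_{ik}>0$ if and only if $k\in\mathcal A[i]$. For $i\ne j$,*
$$h_{ij}\le\sum_{k\in\mathcal A[j]}s_{ik}.\tag{2}$$
*If $j\in\mathcal A[i]$, then equality holds and $h_{ji}=0$.*

Thus $j$ is an ancestor of $i$ exactly when $h_{ij}$ exceeds the total share of the proper ancestors of $j$. Confounding can never produce such an excess.

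**Theorem 1 (Pairwise Recovery with Arbitrary Cancellations).** *If $\mathcal G$ is strongly causal and acyclic, then Algorithm 1 recovers $\mathcal G$ from the numbers $h_{ij}$ in $O(n^3)$ operations.*

> **Algorithm 1.** Start with $D=\emptyset$ and $R_{ij}=h_{ij}$. While $D\ne[n]$:
>
> 1. Choose $k\notin D$ such that $R_{kj}\le0$ for all $j\notin D\cup\{k\}$, and add $k$ to $D$.
> 2. Declare the descendants of $k$ to be $L=\{i\notin D:R_{ik}>0\}$.
> 3. For all distinct $i,j\in L$, replace $R_{ij}$ by $R_{ij}-R_{ik}$.
>
> Return the transitive reduction of the descendant relation.

Feedback raises a different obstacle. By Proposition 1, every node of a directed cycle pairwise causes every other, whatever their cyclic order. The lags restore the missing information.

**Theorem 2 (Pairwise Recovery with Feedback).** *Let $\mathcal G$ be strongly causal. Let $W$ have an arc $j\to i$ of weight $d_{ij}$ whenever $j\leadsto i$ and the two nodes are not instantaneously related in $\{i,j\}$.*

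*(a) Suppose that every confounded pair $i,j$ is instantaneously related in $\{i,j\}$. Then the edges of $\mathcal G$ are the arcs of $W$ that are strictly lighter than every other path in $W$ with the same endpoints. For a $\mathsf{VAR}(m)$ process, arcs heavier than $m$ may be discarded first, so $m+1$ binary tests per ordered pair suffice.*

*(b) Fix $m\ge1$ and the noise variances. The hypothesis of (a) holds for Lebesgue-almost every stable $\mathsf{VAR}(m)$ model whose coefficients are supported on the edges of $\mathcal G$ and the diagonal.*

### 2.6 Recovering $\mathcal G$ with One Conditioning Series

We now allow feedback and cancellations together. For $i\in Y\subseteq[n]$, define
$$P(i,Y)=\{p\in Y\setminus\{i\}:\ p\leadsto i\mid k\ \text{ for all }k\in Y\setminus\{p\}\}.$$
The obvious estimate of $\mathcal G$ is the graph $\mathcal G^*$ in which $i$ has parent set $P(i,[n])$. It can be wrong in both directions.

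**Example 2.** Take unit noise variances, $x_1=v_1$, $x_2=v_2$, and
$$x_3(t)=2x_1(t-1)+x_2(t-1)+v_3(t),\qquad x_4(t)=x_1(t-2)+x_2(t-2)+v_4(t).$$
Neither source alone explains the relation $3\leadsto4$, so $\mathcal G^*$ contains the false edge $3\to4$. Moreover, $\varepsilon_{4|3}(t)=x_4(t)-\frac12x_3(t-1)$ is uncorrelated with $x_1$, so $\mathcal G^*$ omits the true edge $1\to4$.

The remedy is to find sets $Y$ within which neither error can occur. The first of the following notions identifies the source components. The second extends a known ancestral set.

**Definition 6 (Exogenous Set).** Let $j\notin\{k,l\}$, where $k=l$ is allowed. We say that $k$ *shields $j$ from $l$* if, in $\{j,k,l\}$, the node $j$ causes no other node, is instantaneously related to no other node, and is caused by no node except possibly $k$. A set $C$ is *exogenous* if for every $j\notin C$ some $k\in C$ shields $j$ from every $l\in C$.

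**Definition 7 (Silent and Joined Nodes).** Let $D$ be ancestral, and let $w\in D$, $i\notin D$ and $j\ne i$. The node $w$ is *silent for $(i|j)$* if $k\not\leadsto i\mid j$ for all $k\in\mathcal A[w]\setminus\{j\}$. For $Z\subseteq D$, two distinct nodes $i,j\notin D$ are *joined over $Z$* if:

1. $j\leadsto i$ or $i\leadsto j$;
2. they are not instantaneously related in $\{i,j\}$;
3. every $w\in Z$ is silent for $(i|j)$ or for $(j|i)$.

Once the edges inside $D$ are known, all of these properties can be read from tests on at most three series.

**Theorem 3 (Recovery of All Strongly Causal Graphs).** *Let $x$ be any process satisfying Definition 1 whose graph $\mathcal G$ is strongly causal. Algorithm 2 recovers $\mathcal G$ in polynomial time from the $O(n^3)$ binary Granger and instantaneous causality relations in subprocesses with at most three components.*

> **Algorithm 2.** Let $D$ be the union of the exogenous source components of $\mathcal G^*$. Give each $i\in D$ the parent set $P(i,[n])$. While $D\ne[n]$:
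>
> 1. For each $i\notin D$, let $Z(i)$ be the union of $\mathcal A[j]$ over those $j\in D$ such that $j\leadsto i$ and $j$ is silent for $(i|j)$.
> 2. Choose an inclusion-minimal set $Z$ among the $Z(i)$, and put $K=\{i\notin D:Z(i)=Z\}$.
> 3. Let $T$ be a connected component of the undirected graph on $K$ whose edges are the pairs joined over $Z$.
> 4. Give each $i\in T$ the parent set $P(i,T\cup Z)$, and add $T$ to $D$.

In Example 2 the algorithm starts from $D=\{1,2\}$. Node $2$ is silent for neither $(3|4)$ nor $(4|3)$, so nodes $3$ and $4$ are not joined. They are processed separately, and both errors disappear.

**Corollary 1 (Three Series Are Necessary and Sufficient).** *For $n\ge3$, the least $q$ such that a finite family of binary tests, each involving at most $q$ series, determines every strongly causal graph is $q=3$.*

*Proof.* Theorem 3 gives sufficiency. For necessity, apply Proposition 2 and add $n-3$ independent white noises to both processes. Their components all have the same univariate law, so the added pairs give no information. ∎

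## 3 Conclusion

Strong causality by itself makes a Granger causality graph identifiable from tests on three series, regardless of degrees, feedback or cancellations. Two series suffice in the acyclic case if the value of the Pierce–Haugh statistic is retained. They also suffice with feedback for almost every finite-order model.

These are population results, like the theorem of [1] that they extend, and we make no finite-sample claim. It remains open whether a fixed number of natural real-valued pairwise statistics can handle feedback and arbitrary cancellations together.

## Appendix A: Overview

Appendix B.1 establishes two structural lemmas and Proposition 1. Appendix B.2 proves the pairwise results, and Appendix B.3 proves Theorem 3. The graph is strongly causal throughout. No result of [1] is assumed.

## Appendix B: Proofs

### B.1 Preparatory Results

**Lemma 1 (Walks).**

*(a) Every walk from $j$ to $i$ contains all edges of the path from $j$ to $i$, and has no other crossing edges. Hence all such walks visit the same components.*

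*(b) $\tau_0(A_{ij})$ is the delay of the path from $j$ to $i$, or $\infty$ if there is none.*

*(c) Let $N\neq\emptyset$ be ancestral and $k\notin N$. Suppose that at most one edge leads from $N$ to $\mathcal A[k]\setminus N$. Then*
$$x_k=F(z)x_w+u,\qquad w\in N,\quad u\perp\mathcal V^N,$$
*with $F$ bounded and strictly causal. If the edge exists, then $w$ is its tail and $F\ne0$. Otherwise $F=0$.*

*Proof.* (a) Erasing closed subwalks turns a walk into the unique path. Every erased edge lies within a component.

(b) As a formal power series, $A=\sum_{r\ge0}B^r$. Thus $A_{ij}$ is the sum of the filter products along walks from $j$ to $i$, with diagonal steps allowed. By (a), the path contributes a term of strictly smaller delay than every other term.

(c) Put $N'=[n]\setminus N$. Since $I-B$ is block triangular,
$$x_{N'}=A_{N'N'}(B_{N'N}x_N+v_{N'}).$$
In row $k$, only the columns of $A$ indexed by $\mathcal A[k]$ are nonzero. If the edge is $w\to l$, this gives $F=A_{kl}B_{lw}$, which is nonzero by (b). ∎

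The next lemma does not require subsystems obtained by cutting a feedback loop to be stable.

**Lemma 2 (Separation).** *Let $j\in O$, let $N=\bigcup_{i\in O}\mathcal A[i]$, and let $U\subseteq N\setminus O$. Suppose that*

*(i) every parent of a node of $U\cup\{j\}$ lies in $U\cup O$;*

*(ii) every child in $N$ of a node of $U$ lies in $U\cup\{j\}$.*

*Then $\varepsilon^O_j(t)\in\mathcal V^{U\cup\{j\}}$. For $i\in O\setminus\{j\}$, the residual $\varepsilon^O_i(t)$ is orthogonal to $\mathcal V^{U\cup\{j\}}$ and to $\mathcal H^U_{t-1}$.*

*Proof.* Let $\Gamma=I-B$. For $k\in N$ and $s<t$, define
$$y_k(s)=\sum_{l\in N}\ \sum_{s\le r<t}\sigma_l^{-2}\,\Gamma_{lk}(r-s)\,v_l(r)\ \in\mathcal H^N_{t-1}.$$
For $k'\in N$ and $s'<t$, the inner product $\mathbb E\,x_{k'}(s')y_k(s)$ is the coefficient of $(A\Gamma)_{k'k}$ at lag $s'-s$. Since $A\Gamma=I$, the $y_k(s)$ form the dual of the Riesz basis $\{x_k(s)\}$ of $\mathcal H^N_{t-1}$.

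Put $U'=N\setminus(O\cup U)$. Let $M$ and $M'$ be the closed spans of the $y_k(s)$ with $k\in U$ and $k\in U'$, respectively. The vector $y_k(s)$ involves only the noises of $k$ and of its children in $N$. So (ii) gives $M\subseteq\mathcal V^{U\cup\{j\}}$, and (i) gives $M'\perp\mathcal V^{U\cup\{j\}}$. By duality,
$$\mathcal H^N_{t-1}=\mathcal H^O_{t-1}\oplus M\oplus M'.$$

For $i\in O$, write $x_i(t)=v_i(t)+g_i$, where $g_i$ lies in the past of $i$ and its parents. Then
$$\varepsilon^O_i(t)=v_i(t)+\operatorname{proj}_Mg_i+\operatorname{proj}_{M'}g_i .$$
Node $j$ has no parent in $U'$, so $g_j\perp M'$. This proves the first claim. A node $i\in O\setminus\{j\}$ has no parent in $U$, so $g_i\perp M$. Both $v_i(t)$ and $M'$ are orthogonal to $\mathcal V^{U\cup\{j\}}$ and to $\mathcal H^U_{t-1}$, which proves the second claim. ∎

**Proof of Proposition 1.** Suppose that $j\to i$ is an edge and $k\in U(j|i)\cap U(i|j)$. Then $k$ has one path to $i$ through $j$ and another avoiding $j$, which is impossible.

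Now let $i,j$ be unconfounded. Take $O=\{i,j\}$ and $U=U(j|i)$ in Lemma 2, so that $N=O\cup U(j|i)\cup U(i|j)$. Condition (i) is immediate. For (ii), a node of $U$ with a child in $U(i|j)\cup\{i\}$ would itself belong to $U(i|j)$.

The lemma gives (a), (b), and $\varepsilon_{i|j}\perp\mathcal V^j$. By (1), the last statement reads
$$\alpha_{ij}A_{ij}=\beta_{ij}A_{jj}.\tag{3}$$
Both $\alpha_{ij}$ and $A_{jj}$ have delay zero, so $d_{ij}=\tau_0(A_{ij})$. Lemma 1(b) now gives (c). ∎

### B.2 The Pairwise Results

**Proof of Proposition 2.** Let $\mathcal L_\tau(r)$ be the law of a pair of unit Gaussian white noises whose only cross-correlation is $r$, with the second lagging the first by $\tau$ steps. The map
$$r\mapsto\big(\phi_{23}(\mathcal L_1(r)),\ \phi_{13}(\mathcal L_2(r))\big)$$
has countable range. It therefore takes the same value at some $0<r'<r<1$.

Let $x_1=v_1$ and $x_2(t)=(r'/r)x_1(t-1)+v_2(t)$. Complete the system by
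$$x_3(t)=r\,x_2(t-1)+v_3(t)\qquad\text{or}\qquad x_3(t)=r\,x_1(t-2)+v_3(t),$$
with noise variances that give each component unit variance. The pair $(1,2)$ has the same law in both systems. The pairs $(2,3)$ and $(1,3)$ have laws $\mathcal L_1(r),\mathcal L_2(r')$ in the first, and $\mathcal L_1(r'),\mathcal L_2(r)$ in the second. So all three functions agree. ∎

**Calculation for Example 1.** A process with spectral density $1+\lambda|1+z^{-1}|^2$ has innovation variance
$$\Phi(\lambda)=\tfrac12\big(1+2\lambda+\sqrt{1+4\lambda}\big),\qquad \Phi(0)=1,\quad\Phi(2)=4.$$
In both models, and for each $j\le3$, we have $x_4=Fx_j+u$ with $F$ strictly causal and $u\perp\mathcal H^j$. The innovation covariance of $(x_j,x_4)$ is therefore diagonal. Its entries are $\operatorname{var}x_j$ and the innovation variance of $u$.

In (I), take $\sigma_4^2=1$. The residual of $y(t-1)$ on $x_3(t)$ is white with variance $\rho=2\sigma_3^2/(2+\sigma_3^2)$. The innovation variance of $x_4$ is thus $4$ alone, $\Phi(1)$ when paired with $x_1$ or $x_2$, and $\Phi(\rho)$ when paired with $x_3$.

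In (II), take $b^2=4-\Phi(1)=(5-\sqrt5)/2$ and $\sigma_4^2=\Phi(\rho)$. Then $x_4$ is white with variance $b^2(2+\sigma_3^2)+\Phi(\rho)$. This tends to $6-\sqrt5<4$ as $\sigma_3\to0$, and to infinity as $\sigma_3\to\infty$. Choose $\sigma_3$, in both models, so that it equals $4$. The three innovation variances are then $4$, $4-b^2=\Phi(1)$ and $\Phi(\rho)$, as in (I). Subprocesses not involving $x_4$ are identical in the two models. ∎

**Proof of Proposition 3.** We have $e_i=E(z)x_i$ for a nonzero bounded filter $E$, so the first claim follows from Lemma 1(b). Inequality (2) follows from $\mathcal H^j_{t-1}\subseteq\mathcal V^{\mathcal A[j]}$.

Let $j\in\mathcal A[i]$. Every path from $\mathcal A[j]$ to $i$ passes through $j$ and then follows the path from $j$ to $i$. So exactly one edge leads from $\mathcal A[j]$ to $\mathcal A[i]\setminus\mathcal A[j]$, and its tail is $j$. Lemma 1(c) gives $x_i=Fx_j+u$ with $u\perp\mathcal V^{\mathcal A[j]}$.

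The projections of $e_i(t)$ onto $\mathcal H^j_{t-1}$ and onto $\mathcal V^{\mathcal A[j]}$ are therefore both equal to $EFx_j(t)$. This is equality in (2). The same representation shows that $e_j(t)\perp\mathcal H^i_{t-1}$, so $h_{ji}=0$. ∎

**Proof of Theorem 1.** We show by induction that, at the start of each iteration, $D$ is ancestral and
$$R_{ij}=h_{ij}-\sum_{l\in D\cap\mathcal A[j]}s_{il}\qquad\text{for distinct }i,j\notin D.\tag{4}$$
This holds initially. We claim that $k\notin D$ is eligible in step 1 exactly when all its parents lie in $D$.

If $k$ has a parent $j\notin D$, equality in (2) gives $R_{kj}\ge s_{kj}>0$.

Suppose instead that $\mathcal A[k]\setminus\{k\}\subseteq D$, and let $j\notin D\cup\{k\}$. If $k\in\mathcal A[j]$, then $h_{kj}=0$. Otherwise every $l\in\mathcal A[j]$ with $s_{kl}>0$ lies in $D$, and (2) applies. In both cases $R_{kj}\le0$.

By acyclicity an eligible $k$ exists, and adding it keeps $D$ ancestral. For each remaining $i$,
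$$R_{ik}=h_{ik}-\sum_{l\in\mathcal A[k]\setminus\{k\}}s_{il}.$$
By Proposition 3, this equals $s_{ik}>0$ if $k\in\mathcal A[i]$, and is at most $s_{ik}=0$ otherwise. No descendant of $k$ was processed earlier, so step 2 finds exactly its descendants. Step 3 then restores (4).

An acyclic strongly causal graph is the transitive reduction of its descendant relation. Each of the $n$ iterations costs $O(n^2)$ operations, and the reduction costs $O(n^3)$. ∎

**Proof of Theorem 2.** (a) By the hypothesis and Proposition 1, $W$ contains every edge of $\mathcal G$. Moreover, each arc of $W$ corresponds to a path in $\mathcal G$ whose delay is the weight of the arc.

If an arc is not an edge, its path in $\mathcal G$ is another path in $W$ of equal weight. If $j\to i$ is an edge, any other path in $W$ from $j$ to $i$ expands to a walk in $\mathcal G$ with at least two edges. By Lemma 1(a), this walk contains $j\to i$, so it is strictly heavier.

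In a $\mathsf{VAR}(m)$ model all edges have weight at most $m$, so the argument is unchanged when heavier arcs are discarded. It then suffices to test the first $m$ coefficients of $\beta_{ij}$ and the instantaneous relation.

(b) Let $\Theta$ be the set of coefficient arrays with the given support for which $\det(I-B(z))\ne0$ on $|z|\ge1$. It is open. It is also connected, because the scaling $B(\tau)\mapsto r^\tau B(\tau)$, $0\le r\le1$, preserves it.

Fix a confounded pair $i,j$, and let $f=\mathbb E\,\varepsilon_{i|j}(t)\varepsilon_{j|i}(t)$. Inversion is analytic in the Banach algebra of absolutely summable matrix filters. Hence the covariance operator of $(x_i,x_j)$ depends analytically on the coefficients. Its restriction to the past is boundedly invertible, and $f$ is an entry of the corresponding Schur complement. So $f$ is real analytic on $\Theta$, and its zero set is null once we find one point where $f\ne0$.

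Take the two paths from a confounder, and let $k$ be the last node of the first path that lies on the second. Then $k\notin\{i,j\}$, and the remaining paths from $k$ to $i$ and to $j$ share only $k$. Let their lengths be $a,b\ge1$. Put the filter $z^{-1}$ on their edges, put $B_{kk}=z^{-1}/2$, and set all other filters to zero. This is a point of $\Theta$, at which
$$x_i(t)=x_k(t-a)+\nu_i(t),\qquad x_j(t)=x_k(t-b)+\nu_j(t).$$
Here $\nu_i$ and $\nu_j$ are white, orthogonal to each other, and orthogonal to $x_k$.

Let $Q$ be the inverse covariance operator of $x_k$ on $\ell^2(\mathbb Z)$. It is tridiagonal, with negative entries next to the diagonal. The past of $(x_i,x_j)$ consists of observations of single values of $x_k$ with uncorrelated errors. The error covariance of $x_k$ given this past is therefore $(Q+\Lambda)^{-1}$, with $\Lambda$ diagonal, bounded and nonnegative. Hence
$$f=\big[(Q+\Lambda)^{-1}\big]_{t-a,\,t-b}.$$

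Write $Q+\Lambda=\lambda(I-J)$ with $\lambda=\|Q+\Lambda\|$. Then $\|J\|<1$, all entries of $J$ are nonnegative, and those next to the diagonal are positive. The series $\lambda^{-1}\sum_rJ^r$ gives $f>0$.

There are finitely many pairs, and the models in which some edge filter vanishes also form a null set. This proves (b). ∎

### B.3 The Main Theorem

The proof has four steps. We first determine when $P(i,Y)$ is the true parent set. We then justify the initialization, step 1, and steps 2 and 3 of Algorithm 2.

Call a node $k$ *tame for $i$* if at most one edge leads from $\mathcal A[i]$ to $\mathcal A[k]\setminus\mathcal A[i]$. Every member of $\mathcal A[i]$ is tame for $i$.

**Lemma 3 (Parents).** *If $Y$ contains $i$ and its parents, and every member of $Y$ is tame for $i$, then $P(i,Y)$ is the parent set of $i$.*

*Proof.* For each parent $p$ of $i$, let $N_p=U(p|i)\cup\{p\}$. By strong causality, these sets partition $\mathcal A[i]\setminus\{i\}$.

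Assign to each $k\in Y\setminus\{i\}$ a node $w(k)\in\mathcal A[i]$ as follows. If $k\in\mathcal A[i]$, take $w(k)=k$. Otherwise take the tail of the edge in the definition of tameness, or $i$ if there is no such edge. By Lemma 1(c),
$$\mathcal H^k_{t-1}\subseteq\mathcal H^{w(k)}_{t-1}\oplus\mathcal V^{[n]\setminus\mathcal A[i]}.$$
The residuals $\varepsilon_i^{\{i\}}$ and $\varepsilon_{i|p}$ lie in $\mathcal V^{\mathcal A[i]}$. Hence $w(k)=i$ implies $k\not\leadsto i$. With Proposition 1(b), we also obtain
$$k\not\leadsto i\mid p\qquad\text{whenever }k\ne p\text{ and }w(k)\in N_p\cup\{i\}.\tag{5}$$
This excludes every non-parent from $P(i,Y)$.

Now let $p$ be a parent. Proposition 1(c) gives $p\leadsto i$. Fix $k\in Y\setminus\{i,p\}$ and put $O=\{i,p,k\}$. If $w(k)\in N_p\cup\{i\}$, then (5) gives $\varepsilon^O_i=\varepsilon_{i|p}$. This residual has a nonzero filter on $x_p$, so $p\leadsto i\mid k$.

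Otherwise $w(k)\in N_q$ for a parent $q\ne p$. Apply Lemma 2 with $j=p$ and $U=U(p|i)$, which does not contain $k$. Its conditions hold within $\mathcal A[i]$ as in the proof of Proposition 1. No node of $U$ has a child in $\mathcal A[k]\setminus\mathcal A[i]$, since the only possible tail is $w(k)\notin U$. Therefore $\varepsilon^O_i\perp\mathcal V^p$. Writing $\varepsilon^O_i=\alpha x_i-\beta x_p-\gamma x_k$, we get
$$\alpha A_{ip}=\beta A_{pp}+\gamma A_{kp}.$$

A path from $p$ to $k$, if there is one, passes through $w(k)$. It must first pass through $i$, since otherwise $p\in N_q$. Thus $\tau_0(A_{kp})\ge\tau_0(A_{ip})$. As $\gamma$ is strictly causal and $\alpha$ has delay zero, $\gamma A_{kp}\ne\alpha A_{ip}$. Hence $\beta\ne0$, that is, $p\leadsto i\mid k$. ∎

**Lemma 4 (Sources).** *The source components of $\mathcal G$ are exactly the exogenous source components of $\mathcal G^*$. Their nodes have the same parents in both graphs.*

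*Proof.* We first check that $k$ shields $j$ from $l$ if and only if
$$x_j=Fx_k+u,\qquad F\text{ bounded and strictly causal},\quad u\perp\mathcal H^{\{k,l\}}.\tag{6}$$
Put $O=\{j,k,l\}$. Under (6), the past of $x_O$ is the orthogonal sum of the pasts of $(x_k,x_l)$ and of $u$. So the innovations of $k$ and $l$ do not involve $x_j$, and the innovation of $j$ is that of $u$. This gives the shielding conditions.

Conversely, shielding makes the autoregressive filter of $x_O$ block triangular, and hence also its inverse. So $\varepsilon^O_j=\alpha x_j-\beta x_k$ with $\alpha^{-1}$ bounded, while $x_k$ and $x_l$ are generated by innovations orthogonal to $\varepsilon^O_j$. Take $F=\alpha^{-1}\beta$ and $u=\alpha^{-1}\varepsilon^O_j$.

Let $C$ be a source component of $\mathcal G$, and let $i\in C$, so that $\mathcal A[i]=C$. Any edge from $C$ to $\mathcal A[k]\setminus C$ is crossing and lies on a walk from $i$ to $k$. By Lemma 1(a), it lies on the path from $i$ to $k$, which leaves $C$ at most once. So every node $k$ is tame for $i$.

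By Lemma 3, the nodes of $C$ have the same parents in $\mathcal G$ and $\mathcal G^*$. Hence $C$ is a source component of $\mathcal G^*$. It is exogenous by Lemma 1(c) and (6).

Suppose that $C'$ is an exogenous source component of $\mathcal G^*$ but not a source component of $\mathcal G$. Choose a source component $C$ of $\mathcal G$ that has a descendant in $C'$. These are distinct components of $\mathcal G^*$, so they are disjoint.

Let $S$ be the spectral density of $x$, and let $c_{jl}$ be the frequency average of the coherence $\kappa_{jl}=|S_{jl}|^2/(S_{jj}S_{ll})$. Choose $j\in C'$ and $l\in C$ to maximize $c_{jl}$. The maximum is positive by Lemma 1(c).

Some $k\in C$ shields $j$ from all of $C$, and (6) gives $\kappa_{jl}=\kappa_{jk}\kappa_{kl}$. If $k\ne l$, then $\kappa_{kl}<1$ almost everywhere, so $c_{jk}>c_{jl}$. Maximality therefore forces $k=l$. Thus $j\not\leadsto l$, and the pair is not instantaneously related in $\{j,l\}$.

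Since $C'$ is also exogenous, the symmetric argument gives $l\not\leadsto j$. The autoregression of $(x_j,x_l)$ is then diagonal with uncorrelated innovations. So $c_{jl}=0$, a contradiction. ∎

**Lemma 5 (Known Ancestors).** *Let $D$ be ancestral and $i\notin D$. If $w\in D$ is silent for $(i|j)$, then $\varepsilon_{i|j}\perp\mathcal V^w$. Moreover, step 1 computes $Z(i)=\mathcal A[i]\cap D$.*

*Proof.* Silence makes $\varepsilon_{i|j}(t)$ orthogonal to $\mathcal H^{\mathcal A[w]}_{t-1}$, which contains $\mathcal V^w_{t-1}$. It is also orthogonal to $v_w(s)$ for $s\ge t$, because $\varepsilon_{i|j}(t)-v_i(t)\in\mathcal H^{[n]}_{t-1}$ and $w\ne i$.

If $j\in D$ is silent for $(i|j)$, then (3) holds. If also $j\leadsto i$, the right side of (3) is nonzero, so $j\in\mathcal A[i]$. Hence $Z(i)\subseteq\mathcal A[i]\cap D$.

Conversely, let $w\in\mathcal A[i]\cap D$, and let $j$ be the last node of $D$ on the path from $w$ to $i$. The next edge is crossing, so by Lemma 1(a) every walk from $\mathcal A[j]$ to $i$ uses it. The pair $i,j$ is therefore unconfounded, and $U(j|i)=\mathcal A[j]\setminus\{j\}$. By Proposition 1, $j\leadsto i$ and $j$ is silent for $(i|j)$. Thus $w\in\mathcal A[j]\subseteq Z(i)$. ∎

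**Lemma 6 (Extension).** *Let $D\ne[n]$ be ancestral and contain all source components. Let $Z$, $K$ and $T$ be as in steps 2 and 3. Then $T\cup Z$ is ancestral, and each of its members is tame for every $i\in T$.*

*Proof.* The set $Z$ is nonempty because $D$ contains the source components. If $l\notin D$ is an ancestor of a node of $K$, then $Z(l)\subseteq Z$, so $l\in K$ by minimality. Thus $K\cup Z$ is ancestral, and $K$ is a union of components.

*Step 1: a partition of $K$.* Call a component in $K$ *initial* if it has no ancestor in $K$ outside itself. Every $i\in K$ is reachable from an initial component. Suppose it were reachable from two. A fixed $w\in Z$ has a walk to $i$ through each of them. By Lemma 1(a), one walk visits both, so one is an ancestor of the other. This is impossible.

The sets
$$T_C=\{i\in K:C\subseteq\mathcal A[i]\},\qquad C\text{ initial},$$
therefore partition $K$, and each $T_C\cup Z$ is ancestral. We show that these sets are the connected components in step 3 of the algorithm.

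*Step 2: the endpoints $i,j$ of an edge within $K$ are joined.* Proposition 1 gives the first two conditions of Definition 7. Each $w\in Z$ lies in $U(j|i)$ or in $U(i|j)$, say the former. Since $\mathcal A[w]\subseteq D$ contains neither $i$ nor $j$, we have $\mathcal A[w]\subseteq U(j|i)$. By Proposition 1(b), $w$ is silent for $(i|j)$. It follows that each $T_C$ is connected by joined pairs.

*Step 3: nodes $i,j$ in different parts are not joined.* For such nodes, $\mathcal A[i]\cap\mathcal A[j]=Z$. Suppose they are joined, and write
$$\varepsilon_{i|j}=\alpha x_i-\beta x_j,\qquad\varepsilon_{j|i}=\alpha'x_j-\beta'x_i .$$
These residuals are jointly white and are uncorrelated at lag zero. Their cross-spectrum therefore vanishes:
$$\sum_l\sigma_l^2\,(\alpha A_{il}-\beta A_{jl})\,\overline{(\alpha'A_{jl}-\beta'A_{il})}=0\quad\text{a.e.}$$
Each term with $l\in Z$ vanishes, by silence and Lemma 5. For $l\notin Z$, at least one of $A_{il}$ and $A_{jl}$ is zero. Hence
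$$\alpha\,\overline{\beta'}\,f_i+\beta\,\overline{\alpha'}\,f_j=0,\qquad f_i=\sum_{l\notin Z}\sigma_l^2|A_{il}|^2,\quad f_j=\sum_{l\notin Z}\sigma_l^2|A_{jl}|^2.\tag{7}$$
Both $f_i$ and $f_j$ are positive almost everywhere, since $A_{ii}$ and $A_{jj}$ are nonzero. Multiplying (7) by $\alpha'\beta'$ gives
$$\beta\beta'=-r\,\alpha\alpha',\qquad r=\frac{|\beta'|^2f_i}{|\alpha'|^2f_j}\ge0 .$$

The determinant $\Delta=\alpha\alpha'-\beta\beta'$ of the bivariate autoregressive filter has a bounded causal inverse. So $\alpha\alpha'/\Delta$ is a bounded filter with constant term $1$. On the unit circle it equals $1/(1+r)$, which is real. A bounded analytic function with real boundary values is constant, so $r=0$.

Hence $\beta'=0$, and then $\beta=0$ by (7). Neither node pairwise causes the other, so they are not joined after all. We conclude that $T=T_C$ for some initial component $C$.

*Step 4: tameness.* Let $i\in T$ and $k\in T\cup Z$. Consider an edge $a\to b$ from $\mathcal A[i]$ to $\mathcal A[k]\setminus\mathcal A[i]$. It is crossing, and $b\in T\setminus C$ because $Z\cup C\subseteq\mathcal A[i]$.

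If $a\in Z$, there is a walk from $a$ to $b$ through $C$, while the edge itself avoids $C$. This contradicts Lemma 1(a). So $a\in T$, and the edge lies on a walk from a fixed node $c\in C$ to $k$. Being crossing, it lies on the path from $c$ to $k$. That path leaves the ancestral set $\mathcal A[i]$ at most once, so there is at most one such edge. ∎

**Proof of Theorem 3.** By Lemma 4, the initial set $D$ is the union of the source components of $\mathcal G$, and its parent sets are correct.

Suppose that, at the start of an iteration, $D$ is ancestral, contains the source components, and has correct parent sets. Then $\mathcal A[w]$ is known for every $w\in D$, so steps 1–3 can be carried out from the tests. By Lemmas 5 and 6, $T\cup Z$ is ancestral and all its members are tame for each $i\in T$. By Lemma 3, step 4 assigns the correct parents. The set $D\cup T$ is again ancestral, which completes the induction.

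Each iteration adds at least one node and takes polynomial time. Every test concerns a subprocess with two or three components, and there are $O(n^3)$ such tests. ∎
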